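# Greedy Incentive Allocation Beyond 1 − 1/e: Exact Guarantees for Budgeted Fractional Influence Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Even the largest incentive a firm can offer often wins a customer only with some probability. We show that this uncertainty improves the guarantee of greedy budget allocation in a social network. Umrawal et al. (2026) state a ratio of $1-1/e$ for Budgeted Generalized Fractional Influence Maximization (BGFIM). Suppose that a share $\phi$ of the optimal spending goes to users who are converted with probability at most $p$. We determine the exact worst-case ratio $\alpha(p,\phi)$ of the greedy rule. It exceeds $1-1/e$ whenever $p<1$ and $\phi>0$. For $\phi=1$ and $p\to0$, it tends to the Hill–Kertz constant $0.745\ldots$ from optimal stopping. One nested sequence of allocations meets the guarantee at all budgets, without knowledge of $p$ or $\phi$. For $\phi=1$ and fixed $p<1$, the budget multiple needed to come within a factor $1-\varepsilon$ of the optimum falls from $\ln(1/\varepsilon)$ to $\Theta(\log\log(1/\varepsilon))$.

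## 1. Introduction

A firm that promotes a product through a social network can seldom buy an endorsement outright. It offers discounts or payments, and the recipients may still decline. The firm may also learn its budget late or receive it in installments. It therefore values a single spending order that can be stopped at any point.

Umrawal, Bhimaraju, Robson, and Varshney (2026) model this decision as BGFIM, in which users have individual costs and affine responses to incentives. Their main theorem states that a greedy rule obtains a $1-1/e$ fraction of the optimal influence. Over all instances, no polynomial-time algorithm has a better constant unless P = NP (Feige 1998).

In the hard instances, however, the optimal plan makes every funded user adopt with certainty. We show that greedy allocation does strictly better as soon as any part of the optimal budget goes to users whose adoption remains uncertain, and we compute the gain exactly.

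### 1.1. Contributions

1. **A stronger guarantee at every budget.** Theorem 1 replaces $1-1/e$ by an explicit ratio $\alpha(p,\phi)$. It allows arbitrary costs and baselines, concave responses, and populations in which some users can be converted with certainty. It also bounds the gain over organic adoption.

2. **Matching worst-case networks.** Theorem 2 shows that the guarantee is exact for every $p$, every $\phi$, and every ratio between the greedy and benchmark budgets.

3. **Faster convergence to the optimum.** For $p<1$ and $\phi=1$, the relative shortfall decays doubly exponentially in that budget ratio. The classical analysis gives a single exponential.

### 1.2. Organization

Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 gives the algorithm and proves its guarantee. Section 5 constructs the worst-case networks and reports numerical values. Section 6 concludes.

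## 2. Conceptual Motivation and Related Literature

Kempe et al. (2003) showed that influence under the independent cascade model is monotone and submodular. The greedy bound of Nemhauser et al. (1978) therefore applies, and Wolsey (1982) gives a continuous, budgeted form of that bound. Partial incentives were studied by Yang et al. (2016), Chen et al. (2020a, 2020b), Umrawal et al. (2023), and Bhimaraju et al. (2024). Feldman and Karbasi (2020) treat continuous submodular objectives without diminishing returns. The general guarantees in this literature stop at $1-1/e$. Recent work reaches that ratio faster for seed sets (Seddighin 2026, Zhang 2026).

Better ratios require more structure. Bounded curvature helps both greedy (Conforti and Cornuéjols 1984) and more elaborate algorithms (Yoshida 2016). Uncertain adoption does not bound curvature, which approaches one when many users share a large audience. We do borrow from Conforti and Cornuéjols the idea of accounting separately for greedy steps that agree with the optimum.

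The closest result is due to Barman et al. (2021); see also Fahrbach et al. (2026). They treat coverage by $k$ unit-cost sets with a common success probability $p$, and prove that $(1-e^{-p})/p$ is the optimal polynomial-time ratio. In that homogeneous case their ratio is larger than ours. It comes from rounding a linear program for one prescribed budget, so solutions for different budgets need not be nested. Our result concerns greedy itself, holds at all budgets at once, and covers mixed populations. We know of no earlier polynomial-time nested allocation with a constant ratio above $1-1/e$ under uncertain adoption, even in the homogeneous case.

Our limiting constant was found by Hill and Kertz (1982) and Kertz (1986), and it is the optimal ratio in the i.i.d. prophet inequality (Correa et al. 2017). A $\log\log(1/\varepsilon)$ resource bound also arises in that setting (Brustle et al. 2022). Our proofs do not use those results.

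## 3. Mathematical Model and Problem Formulation

Let $G=(V,E)$ be a directed network with $n$ users. Let $\sigma(S)$ be the expected size of the independent cascade started from $S\subseteq V$. An incentive $x_v\in[0,1]$ costs $w_vx_v$, where $w_v>0$. It makes $v$ a seed with probability $f_v(x_v)$, independently of other users. We write $\tilde\sigma(x)$ for the resulting expected influence.

**Problem 1 (BGFIM).** Maximize $\tilde\sigma(x)$ over $x\in[0,1]^n$ subject to $\langle w,x\rangle\le k$.

Each $f_v:[0,1]\to[0,1]$ is assumed continuous, nondecreasing, concave, and piecewise linear with finitely many pieces. This includes the affine responses $f_v(x)=\min\{1,a_vx+b_v\}$. In general, put $b_v=f_v(0)$.

**Definition 1 (Conversion Probability).** The conversion probability of $v$ is
$$q_v(x_v)=\frac{f_v(x_v)-b_v}{1-b_v},$$
with $q_v\equiv0$ if $b_v=1$. We write $q(x)=(q_v(x_v))_{v\in V}$.

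This is the probability that the incentive wins a user who would not otherwise have been a seed. For affine responses with $a_v+b_v<1$, it is at most $a_v/(1-b_v)<1$.

The following representation is standard (Borgs et al. 2014, Chen et al. 2020a).

**Lemma 1 (Coverage Representation).** *There are weights $\mu_R\ge0$ such that $\tilde\sigma(x)=\tilde\sigma(0)+L(q(x))$, where*
$$L(z)=\sum_{R\subseteq V}\mu_R\Big(1-\prod_{v\in R}(1-z_v)\Big).\tag{1}$$

*Proof.* Keep each edge independently with its influence probability. Let $\mathbf R$ be the set of users who can then reach a uniformly random node. That node adopts exactly when $\mathbf R$ contains a seed. Since $1-f_v=(1-b_v)(1-q_v)$, we may take $\mu_R=n\Pr[\mathbf R=R]\prod_{v\in R}(1-b_v)$. ∎

By (1), each derivative $\partial_vL$ is nonnegative, independent of $z_v$, and nonincreasing in the other coordinates.

## 4. Greedy Allocation with Improved Provable Guarantees

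For $x_v<1$, define the *rate* of user $v$ by
$$\rho_v(x)=\frac{q_v'(x_v)}{w_v}\,\partial_vL(q(x))=\frac{f_v'(x_v)}{w_v}\,\mathbb E\big[\sigma(S\cup\{v\})-\sigma(S\setminus\{v\})\big].$$
Here derivatives are taken from the right, and $S$ is the random seed set under $x$.

> **Algorithm 1 (Greedy Spending Path).**
>
> 1. Set $x=0$.
> 2. While some user has $x_v<1$:
>    - Choose such a user $u$ of largest rate.
>    - Raise $x_u$ continuously to the end of the current linear piece of $f_u$.
>
> **Output:** for each $s\ge0$, the allocation $x(s)$ at the moment when $s$ has been spent. After termination, $x(s)=\mathbf 1$.

**Algorithm Description.** The path is nested and does not depend on the budget. While $u$ is being funded, its rate is constant and no other rate rises. Money therefore always goes to a user of largest current rate.

When $b_v=0$ and $a_v\ge1$ for all users, this is the rule of Umrawal et al. (2026). Otherwise it makes two necessary adjustments. It respects $x_v\le1$, and it includes baseline seeds in the marginal gain.

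To see why the second adjustment is needed, take unit costs, budget one, edges of probability one, and two hubs with $N$ and $N-1$ followers. Add a user with $f\equiv1$ who points to the first hub, and give everyone else $f(x)=x$. A rule that ignores baselines funds the first hub and obtains $N+2$, whereas the optimum is $2N+2$.

### 4.1. Approximation Guarantee

For $p\in(0,1]$ and $d\in[0,1]$, define
$$Y_p(d)=\sup_{j=1,2,\dots}\frac{d-(1-p)^j}{jp}.$$
Put $d_0=1$ and $d_j=(1+jp)(1-p)^j$, a sequence that decreases to zero. Lines $j$ and $j+1$ meet at $d_j$, so line $j$ attains the supremum on $[d_j,d_{j-1}]$. Thus $Y_p$ is a convex increasing bijection of $[0,1]$ with slopes at most $1/p$. In particular, $Y_p(d)\le d=Y_1(d)$.

For $\alpha\in(0,1)$, write $\beta=1/\alpha-1$ and define
$$T_p(\alpha)=\int_0^1\frac{Y_p'(\xi)}{\beta+\xi}\,d\xi=\sum_{j\ge1}\frac1{jp}\ln\frac{\beta+d_{j-1}}{\beta+d_j}.\tag{2}$$
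Integration by parts gives
$$T_p(\alpha)=\alpha+\int_0^1\frac{Y_p(\xi)}{(\beta+\xi)^2}\,d\xi.\tag{3}$$
Hence $T_p(\alpha)<T_1(\alpha)=\ln\frac1{1-\alpha}$ for every $p<1$.

**Theorem 1 (Guarantee under Uncertain Adoption).** *Let $x^*$ be any allocation of cost $k>0$. Suppose that a share at least $\phi\in[0,1]$ of this cost is spent on users with $q_v(x_v^*)\le p$. Then, for every $\alpha\in(0,1)$ and every budget*
$$K\ge k\,\big[\phi\,T_p(\alpha)+(1-\phi)\,T_1(\alpha)\big],\tag{4}$$
*Algorithm 1 satisfies*
$$\tilde\sigma(x(K))-\tilde\sigma(0)\ \ge\ \alpha\,\big[\tilde\sigma(x^*)-\tilde\sigma(0)\big].$$
*In particular, $\tilde\sigma(x(K))\ge\alpha\,\tilde\sigma(x^*)$.*

Taking $p=1$ and $K=k$ recovers $1-1/e$ on every instance. The gain for $p<1$ comes from redundancy. To reach a node reliably, the benchmark must fund several users who can reach it. The node then counts in several rates, while the classical analysis counts it once. The next lemma measures this effect.

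**Lemma 2.** *Let $I$ and $J$ be disjoint finite sets, with $\zeta_v\in[0,p]$ for $v\in I$ and $\zeta_v\in[0,1]$ for $v\in J$. For every $d\in[0,1]$,*
$$\prod_{v\in I\cup J}(1-\zeta_v)+Y_p(d)\sum_{v\in I}\zeta_v+d\sum_{v\in J}\zeta_v\ \ge\ d.$$

*Proof.* The left side is affine in each variable, so it suffices to check the corners of the box. If some variable in $J$ equals one, the last term suffices. Otherwise, suppose that $j$ variables in $I$ equal $p$ and all others vanish. The left side is $1$ if $j=0$. If $j\ge1$, it is $(1-p)^j+jpY_p(d)\ge d$. ∎

*Proof of Theorem 1.* We construct a nondecreasing potential that starts at $\alpha$ times the benchmark's gain and ends at no more than the greedy gain.

**Step 1: Setup.** Put $z^*=q(x^*)$ and $z(s)=q(x(s))$. Fix $\varepsilon\in(0,1)$, and let
$$Y_v(d)=\begin{cases}(1-\varepsilon)Y_p(d)+\varepsilon d,&z_v^*\le p,\\ d,&z_v^*>p,\end{cases}
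\qquad
\tau_v(d)=\int_d^1\frac{Y_v'(\xi)}{\beta+\xi}\,d\xi.$$
The perturbation keeps all slopes in $[\varepsilon,1/p]$. Since $\beta+\xi\le1/\alpha$,
$$\tau_v(d)\ge\alpha\,(1-Y_v(d)).\tag{5}$$

The sum $\sum_vw_vx_v^*\tau_v(0)$ exceeds the right side of (4) by at most $\varepsilon kT_1(\alpha)$. The function $L(z(s))$ is continuous and nondecreasing, and $\varepsilon$ is arbitrary. It therefore suffices to prove $L(z(K))\ge\alpha L(z^*)$ for
$$K=\sum_vw_vx_v^*\tau_v(0).$$

Define
$$r_v(s)=w_v\,(x_v^*-x_v(s))^+,\qquad G_v(s)=(z_v^*-z_v(s))^+\,\partial_vL(z(s)).$$
We may assume $\sum_vr_v(K)>0$, since otherwise $x(K)\ge x^*$ and the claim is immediate.

Let $u$ be the user funded at time $s$, and let $g=\frac{d}{ds}L(z(s))$ be its rate. Concavity of $q_v$ and the greedy choice give
$$0\le G_v\le r_v\,g\qquad\text{for all }v.\tag{6}$$
Set $\chi=1$ if $x_u(s)<x_u^*$, and $\chi=0$ otherwise. Outside finitely many times, $r_u'=-\chi$ and every other $r_v'$ is zero.

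**Step 2: A clock.** For $s\in[0,K]$ and $d\in[0,1]$, let
$$\Theta(s,d)=s+\sum_vr_v(s)\tau_v(d).$$
Let $\hat d(s)$ be the least $d$ with $\Theta(s,d)\le K$. It exists because $\Theta(s,1)=s$. Put $d(s)=\max_{s'\le s}\hat d(s')$.

The function $\Theta$ is Lipschitz, and it decreases in $d$ at rate at least $\alpha\varepsilon\sum_vr_v(K)>0$. Hence $d(\cdot)$ is Lipschitz. It is also nondecreasing, with
$$d(0)=0,\qquad d(K)=1,\qquad\Theta(s,d(s))\le K.$$
We claim that, for almost every $s$,
$$C(s):=\alpha\sum_vr_v(s)\,\frac{d}{ds}Y_v(d(s))\ \le\ (1-\alpha+\alpha d)\,\big(1-\chi\tau_u(d)\big)^+,\tag{7}$$
where $d=d(s)$.

If $d'(s)=0$, then $C(s)=0$. Suppose that $d'(s)>0$, and discard the countably many such times at which $d(s)$ is a breakpoint of $Y_p$. We must have $\Theta(s,d(s))=K$, since otherwise the clock would be constant just after $s$. Thus $\Theta(\cdot,d(\cdot))$ has a maximum at $s$, and its derivative vanishes:
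$$0=1-\chi\tau_u(d)-\frac{d'(s)}{\beta+d}\sum_vr_vY_v'(d).$$
Since $\alpha(\beta+d)=1-\alpha+\alpha d$, this proves (7).

**Step 3: The potential.** With $\vee$ denoting the coordinatewise maximum, define the Lipschitz function
$$P(s)=(1-\alpha)L(z(s))+\alpha L(z(s)\vee z^*)-\alpha\sum_vY_v(d(s))\,G_v(s).$$
Then $P(0)=\alpha L(z^*)$. The partial derivatives of $L$ are nonincreasing, so $L(z\vee z^*)-L(z)\le\sum_vG_v$. As $d(K)=1$, this gives $P(K)\le L(z(K))$. It remains to show that $P'\ge0$ almost everywhere.

Let $A(s)$ be the derivative of $P$ with the clock held fixed. By (6),
$$P'(s)\ge A(s)-g\,C(s).$$

**Step 4: Spending beyond the benchmark ($\chi=0$).** Put $\zeta_v=(z_v^*-z_v)^+/(1-z_v)$, with $\zeta_v=0$ if $z_v=1$. Then $0\le\zeta_v\le z_v^*$. Writing $U_R=\prod_{v\in R}(1-z_v)$, equation (1) gives
$$P=\sum_R\mu_R(1-U_RB_R),\qquad B_R=1-\alpha+\alpha\Big[\prod_{v\in R}(1-\zeta_v)+\sum_{v\in R}Y_v(d)\zeta_v\Big].$$
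Since $Y_v\ge Y_p$, Lemma 2 gives $B_R\ge1-\alpha+\alpha d$.

Only $z_u$ is moving, and $\zeta_u$ stays at zero. Thus each $B_R$ is constant while the clock is held fixed. By (7),
$$A=\sum_R\mu_R(-U_R')B_R\ \ge\ (1-\alpha+\alpha d)\,g\ \ge\ gC.$$

**Step 5: Spending within the benchmark ($\chi=1$).** Now $z\vee z^*$ is constant. Since $\partial_uL$ does not depend on $z_u$, we have $G_u'=-g$. Every other $G_v$ is nonincreasing. Therefore
$$A\ge\big(1-\alpha+\alpha Y_u(d)\big)\,g.$$
By (7) and (5), $C\le(1-\tau_u(d))^+\le1-\alpha+\alpha Y_u(d)$. Again $A\ge gC$.

Hence $P$ is nondecreasing, and $L(z(K))\ge P(K)\ge P(0)=\alpha L(z^*)$. ∎

### 4.2. Consequences

**Corollary 1 (Budget Needed for Near-Optimality).** *Fix $p<1$. As $\varepsilon\to0$, we have $T_p(1-\varepsilon)=\Theta(\log\log(1/\varepsilon))$. Thus, when $\phi=1$, Algorithm 1 reaches $(1-\varepsilon)\tilde\sigma(x^*)$ with budget $O(k\log\log(1/\varepsilon))$.*

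*Proof.* Here $\beta=\varepsilon/(1-\varepsilon)$. For all $j\ge1$,
$$\frac1{1-p^2}\le\frac{d_{j-1}}{d_j}\le\frac1{1-p}.$$
The first index $J$ with $d_J\le\beta$ is therefore $\Theta(\log(1/\varepsilon))$. For $j<J$, the logarithm in (2) lies between two positive constants that depend only on $p$. These terms sum to $\Theta(\log J)$. The remaining logarithms telescope to $\ln(1+d_{J-1}/\beta)=O(1)$. ∎

Each $T_p$ is thus continuous and strictly increasing from $0$ to $\infty$. Define $\alpha(p,\phi)$ as the unique solution of
$$\phi\,T_p(\alpha)+(1-\phi)\ln\frac1{1-\alpha}=1.\tag{8}$$

**Corollary 2 (Equal Budgets).** *Suppose that an optimal allocation for budget $k$ satisfies the hypothesis of Theorem 1. Then $x(k)$ is an $\alpha(p,\phi)$-approximation. In particular, for affine responses with $a_v\le p(1-b_v)$ for all $v$, the path is an $\alpha(p,1)$-approximation at every budget. Moreover:*

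*(a) $\alpha(p,\phi)>1-1/e$ whenever $p<1$ and $\phi>0$.*

*(b) As $p\to0$, $\alpha(p,1)$ tends to the Hill–Kertz constant $0.745\ldots$, the solution of*
$$\int_0^1\frac{dy}{1/\alpha-1+y(1-\ln y)}=1.$$

*(c) As $p\to1$, $\alpha(p,1)=(1-e^{-p})/p-O((1-p)^2)$.*

*Proof.* The approximation claims follow from Theorem 1. Part (a) follows from $T_p<T_1$ and $T_1(1-1/e)=1$.

For (b), substitute $y=Y_p(\xi)$ in (2) to get $T_p=\int_0^1dy/(\beta+Y_p^{-1}(y))$. As $p\to0$,
$$Y_p^{-1}(y)=\inf_{j\ge1}\big[(1-p)^j+jpy\big]\ \longrightarrow\ \inf_{t\ge0}\big[e^{-t}+ty\big]=y(1-\ln y).$$
Bounded convergence and strict monotonicity in $\alpha$ give the claim.

For (c), replace $Y_p(\xi)$ in (3) by its lower bound $(\xi-1+p)^+/p$. The result is $\frac1p\ln\frac1{1-\alpha p}$. The two functions differ only on $[0,1-p^2]$, and there by at most $1-p$. Hence, at $\alpha=\alpha(p,1)$,
$$1-\frac{2(1-p)^2}{\beta^2}\ \le\ \frac1p\ln\frac1{1-\alpha p}\ \le\ 1.$$
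The right inequality gives $\alpha\le(1-e^{-p})/p$, so $\beta$ stays bounded away from zero as $p\to1$. The middle expression has derivative at least one in $\alpha$, so the left inequality gives the claim. ∎

By (c), the nested greedy path matches the single-budget ratio of Barman et al. (2021) to first order near $p=1$.

**Corollary 3 (Sigmoid and Other Nonconcave Responses).** *Drop the concavity assumption, and run Algorithm 1 on the least concave majorants $\hat f_v$. Under the other hypotheses of Theorem 1,*
$$\tilde\sigma(x(K))\ge\alpha\,\tilde\sigma(x^*)-\max_v\sigma(\{v\}).$$

*Proof.* Since $\hat f_v(0)=f_v(0)$, there is $\hat x_v\le x_v^*$ with $\hat f_v(\hat x_v)=f_v(x_v^*)$. Under the majorants, $\hat x$ has the same conversion probabilities and influence that $x^*$ has originally, and it spends no more on any user. Apply Theorem 1 to $\hat x$.

The functions $f_v$ and $\hat f_v$ agree at the ends of the maximal linear pieces of $\hat f_v$. At most one coordinate of $x(K)$, say $u$, lies strictly inside a piece. By submodularity, restoring its true response loses at most $\sigma(\{u\})$. ∎

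**Time Complexity.** With $M$ linear pieces in total, Algorithm 1 evaluates $O(nM)$ rates. For affine responses this is $O(n^2)$, the same order as in Umrawal et al. (2026).

Exact rates are unnecessary. Draw $N=\lceil n^2\varepsilon^{-2}(n+\ln(1/\delta))\rceil$ independent copies of $\mathbf R$, and run the algorithm on the empirical version $\hat L$ of (1). This takes $O(nMN)$ arithmetic operations after sampling. Theorem 1 applies to $\hat L$, because its proof uses only the form (1).

Apply Hoeffding's inequality for each user and each corner of the cube of the other coordinates. A union bound over these $n2^{n-1}$ pairs shows that, with probability at least $1-\delta$,
$$|\partial_v\hat L-\partial_vL|\le\varepsilon(1-b_v)$$
at all corners. By multilinearity the bound holds everywhere. Integrating from zero gives
$$|\hat L(q(x))-L(q(x))|\le\varepsilon\sum_v(f_v(x_v)-b_v)\le\varepsilon\,\tilde\sigma(x).$$
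It follows that $(1+\varepsilon)\tilde\sigma(x(K))\ge\alpha(1-\varepsilon)\tilde\sigma(x^*)$. The sampled path therefore has ratio at least $\alpha-2\varepsilon$, simultaneously for all budgets and benchmarks.

## 5. Worst-Case Networks and Numerical Values

### 5.1. Tightness

**Theorem 2 (Matching Upper Bound).** *Let $p\in(0,1]$, $\phi\in[0,1]$, $\alpha\in(0,1)$, and $\varepsilon>0$. There is an instance with linear responses and an optimal allocation $x^*$ for budget one with the following properties.*

1. *The allocation $x^*$ spends $\phi$ on users converted with probability $p$, and $1-\phi$ on users converted with certainty.*
2. *For $K=\phi T_p(\alpha)+(1-\phi)T_1(\alpha)$ and every tie-breaking rule, $\tilde\sigma(x(K))\le(\alpha+\varepsilon)\,\tilde\sigma(x^*)$.*

*Proof.* All baselines are zero and all edges have probability one. An *audience of weight $W$* for a set of users consists of $\lfloor BW\rfloor$ new nodes with $f\equiv0$, each with an incoming edge from every user in the set.

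We divide influences and rates by $B$, and let $B\to\infty$ after all other parameters are fixed. These quantities converge, uniformly in the allocation, to the values computed from the weights. Every comparison of rates below is strict, so it also holds for large finite $B$.

**Construction.** Put $\gamma(\xi)=1/(\beta+\xi)$, so that $\gamma'=-\gamma^2$ and $\gamma(1)=\alpha$. For small $\eta>0$, choose a grid $0<\xi_0<\dots<\xi_N=1$ with $\xi_0\le\eta$ and mesh at most $\eta$. Include every $d_j\ge\xi_0$ in the grid. On cell $i$, the slope of $Y_p$ is then $1/(j_ip)$ for an integer $j_i$. Set
$$W_i=\frac{\phi}{j_ip}\big(\gamma(\xi_{i-1})-\gamma(\xi_i)\big).$$
The component $\mathcal C(p,\phi)$ has three parts.

- **Core users.** There are $m\ge\max_ij_i$ of them, each with $f(x)=px$, cost $\phi/m$, and a private audience of weight $\phi\alpha/(mp)$.
- **Decoys.** Decoy $i$ has $f(x)=x$ and cost $W_i/[(1+\eta)\gamma(\xi_{i-1})]$.
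- **Shared audiences.** For each $i$ and each set of $j_i$ core users, that set together with decoy $i$ has an audience of weight $W_i/\binom m{j_i}$.

The network is the disjoint union of $\mathcal C(p,\phi)$ and $\mathcal C(1,1-\phi)$, omitting a component whose share is zero. Let $x^*$ fund every core user fully. Its cost is one.

**Greedy buys all decoys first.** Suppose that, in one component, exactly decoys $1,\dots,i-1$ have been bought and no core user has been funded. Each core user there has rate
$$\alpha+\sum_{l\ge i}\big(\gamma(\xi_{l-1})-\gamma(\xi_l)\big)=\gamma(\xi_{i-1}).$$
Decoy $i$ has rate $(1+\eta)\gamma(\xi_{i-1})$, which exceeds both this and the rate of every later decoy. By induction, all decoys in both components are bought before any core user. Afterward the largest rate is $\alpha$.

**The allocation $x^*$ is optimal.** Because of its private audience, a core user always has rate at least $\alpha$. At any allocation above $x^*$, decoy $i$ has rate at most
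$$(1+\eta)\frac{(1-p)^{j_i}}{\beta+\xi_{i-1}}\le(1+\eta)\frac{1-p}{\beta+1-p}<\alpha.$$
The first inequality uses $\xi_{i-1}\ge d_{j_i}\ge(1-p)^{j_i}$, and the second holds for small $\eta$. In the second component this rate is zero.

Now let $x$ be feasible for budget one. Move from $x^*$ up to $x\vee x^*$, and then down to $x$. The first move adds non-core spending at rates below $\alpha$. The second removes at least as much core spending, at rates of at least $\alpha$. Hence $\tilde\sigma(x)\le\tilde\sigma(x^*)$.

**Values.** Let $I_p=\int_0^1Y_p'\gamma^2\,d\xi>0$. As $\eta\to0$, the decoys of $\mathcal C(p,\phi)$ have total value $\sum_iW_i\to\phi I_p$. Their total cost tends to $\phi\int_0^1Y_p'\gamma\,d\xi=\phi T_p(\alpha)$.

On cell $i$,
$$\frac{1-(1-p)^{j_i}}{j_ip}=(1-\xi)Y_p'(\xi)+Y_p(\xi).$$
The value of $x^*$ in this component is $\phi\alpha+\sum_iW_i(1-(1-p)^{j_i})$. By (2) and (3), it tends to
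$$\phi\Big[\alpha+\int_0^1\big((1-\xi)Y_p'+Y_p\big)\gamma^2\,d\xi\Big]=\phi\int_0^1\big((1-\xi)+(\beta+\xi)\big)Y_p'\gamma^2\,d\xi=\frac{\phi I_p}{\alpha}.$$

The same calculation applies to the second component. The total cost of all decoys therefore tends to $K$, and their total value tends to $\alpha$ times the optimum. Any budget left after the decoys tends to zero and earns rate at most $\alpha$. Taking $\eta$ small and then $B$ large completes the proof. ∎

### 5.2. Numerical Values

Theorems 1 and 2 show that $\alpha(p,\phi)$ is the exact worst-case ratio of Algorithm 1 under the hypothesis of Corollary 2. They also show that the budget bound in Corollary 1 is tight for this algorithm. Table 1 evaluates (8).

**Table 1.** Approximate values of $\alpha(p,\phi)$.

| | $p=1$ | $p=0.9$ | $p=0.8$ | $p=0.5$ | $p\to0$ |
|---|---|---|---|---|---|
| $\phi=1$ | 0.632 | 0.654 | 0.671 | 0.707 | 0.745 |
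| $\phi=1/2$ | 0.632 | 0.643 | 0.650 | 0.664 | 0.677 |

## 6. Conclusion

### 6.1. Summary

The ratio $1-1/e$ for greedy allocation in BGFIM is the boundary case of an exact formula. Any share of optimal spending on users with uncertain adoption raises the guarantee, and one spending order achieves it at all budgets.

### 6.2. Practical Use

The algorithm needs neither $p$ nor $\phi$. If no permitted offer converts a user with probability above one half, greedy secures more than 70% of the optimal gain over organic adoption. This holds at whichever budget the firm later selects, including a budget chosen to maximize profit.

### 6.3. Limitations

There is no improvement when the optimal plan converts every funded user with certainty, and Feige's hardness result rules out a better constant in that case. Theorem 2 is a statement about greedy, not about all nested algorithms. Its decoys can be converted with certainty, so the true greedy ratio may exceed $\alpha(p,1)$ when *every* user is capped at $p$. For nonconcave responses, the guarantee carries the additive loss of Corollary 3.

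### 6.4. Future Steps

Two questions remain open here: the exact greedy ratio when all users are capped, and the best ratio achievable by any polynomial-time nested path. It would also be useful to explain the Hill–Kertz constant through a direct reduction to optimal stopping.
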